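\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\DC}{\Delta\mathcal{C}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{A Short Proof of the Calibration Theorem\\ for Adversarially Robust Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially robust classifiers are usually trained with a surrogate for the worst-case 0-1 loss. For linear models, Bao, Scott, and Sugiyama proved that convex surrogates are never calibrated, and characterized calibration among bounded, continuous, nonincreasing surrogates with quasiconcave conditional risks. We prove their characterization in a few lines, directly from the definition of calibration, by comparing every prediction with one that is nearly optimal when the two labels are equally likely. The comparison uses only monotonicity. It therefore characterizes calibration for all nonincreasing losses, and it gives the best constant in a linear bound between the excess conditional risks. We also show that the accompanying claim about the ordinary 0-1 loss needs an additional hypothesis, which we determine exactly.
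\end{abstract}

\noindent\textbf{Keywords:} adversarial robustness, calibration, monotone surrogate loss

\section{Introduction}
\label{sec:intro}

An adversarially robust classifier must predict the correct label even after its input has been moved by a distance of up to $\gamma$. For a linear model with unit weight vector, this means predicting with margin greater than $\gamma$. The resulting \emph{robust 0-1 loss} is hard to optimize, so a surrogate $\phi$ is minimized in its place. A basic requirement on $\phi$ is \emph{calibration}: at each input, predictions that are nearly optimal for $\phi$ should be nearly optimal for the robust 0-1 loss.

\citet{BSS21}, correcting \citet{BSS20}, related this requirement to the function
\[
  S(\alpha)=\phi(\alpha)+\phi(-\alpha).
\]
Their main theorem concerns a class of nonincreasing losses with quasiconcave conditional risks. It says that such a loss is calibrated exactly when $S(\gamma)>S(r)$ for all $r\in(\gamma,1]$. Their proof computes a calibration function by cases, converts its positivity into inequalities between constrained infima, uses quasiconcavity to locate these infima at endpoints of intervals, and then compares the endpoints.

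In this paper, we show that the conditional risk need not be minimized at all. When the positive label has probability $\eta\ge\frac12$, the conditional risk equals $(1-\eta)S+(2\eta-1)\phi$. A positive prediction that minimizes $S$ and clears the margin is at least as good as any wrong or nonrobust prediction \emph{in each of the two terms}, and this is all that the proof requires. We obtain that an arbitrary nonincreasing loss is calibrated if and only if
\[
  \inf_{|t|\le r}S(t)<\inf_{|t|\le\gamma}S(t)\qquad\text{for all } r\in(\gamma,1].
\]
For quasiconcave $S$, the two sides are $S(r)$ and $S(\gamma)$, and the original characterization follows. The proof invokes no earlier results.

The original theorem has a further clause, which asserts calibration with respect to (wrt) the ordinary 0-1 loss. That clause is false as stated, because the hypotheses allow $\phi$ to be constant near the origin. We give a counterexample and prove the clause for every other loss in the class.

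Section~\ref{sec:notation} sets up the problem, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:calibration} defines calibration and decomposes the conditional risk. Necessity of the criterion, which rules out convex losses, is proved in Section~\ref{sec:convex}. Sufficiency and the original theorem are proved in Section~\ref{sec:nonconvex}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Setting}
\label{sec:notation}

We work in the setting of \citet{BSS21}. Inputs lie in $\calX=\{x\in\R^d:\|x\|_2\le1\}$, labels lie in $\{\pm1\}$, and the models are $\Flin=\{x\mapsto\theta^\top x:\|\theta\|_2=1\}$. We take $d\ge2$, as they do implicitly (see Remark~\ref{rem:dim}). At an input of norm $r$, the prediction $\alpha=f(x)$ then ranges over the whole interval $[-r,r]$ as $f$ ranges over $\Flin$. We write $[u]_+=\max\{u,0\}$.

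A \emph{margin-based loss} is a function $\phi:\R\to\R_{\ge0}$, which charges $\phi(yf(x))$ on the example $(x,y)$. When the label $+1$ has probability $\eta$, its \emph{class-conditional risk} (CCR) and \emph{excess CCR} are
\[
  \calC_\phi(\alpha,\eta)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),
  \qquad
  \DC_\phi(\alpha,\eta,r)=\calC_\phi(\alpha,\eta)-\inf_{|t|\le r}\calC_\phi(t,\eta).
\]
The ordinary 0-1 loss $\ell_{01}$, with $\operatorname{sign}(0)=+1$, has CCR $\eta\ind{\alpha<0}+(1-\eta)\ind{\alpha\ge0}$, and $\DC_{\ell_{01}}$ is defined in the same way.

Fix $\gamma\in(0,1)$. The robust 0-1 loss $\ell_\gamma(y,x,f)$ is $1$ if some $x'\in\calX$ with $\|x'-x\|_2\le\gamma$ has $yf(x')\le0$, and is $0$ otherwise. On $\Flin$ it is itself margin-based.

\begin{proposition}[\citealp{BSS21}]
\label{prop:margin}
For $f\in\Flin$, we have $\ell_\gamma(y,x,f)=\phi_\gamma(yf(x))$, where $\phi_\gamma(\alpha)=\ind{\alpha\le\gamma}$.
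\end{proposition}

This fact serves only to explain why $\phi_\gamma$ is the target loss. Its proof is recalled in Appendix~\ref{app:margin}.

\section{Related Work}
\label{sec:related}

Calibration for ordinary classification was developed by \citet{Zhang04} and \citet{BJM06}, and we use the general definition of \citet{Steinwart07}. \citet{BSS20} brought it to the robust setting and identified the role of $S$. The corrected characterization is due to \citet[Section~7]{BSS21} and, independently, to \citet[Theorem~13]{AMMZ21}. The latter state it with quasiconcavity required only of $S$, and derive it from a lemma on symmetric hypothesis classes. Both papers work with Steinwart's calibration function and assume boundedness and continuity. Corollary~\ref{cor:bss} below contains both characterizations.

A parallel line of work studies surrogates that take a supremum over perturbations, with all measurable functions as models. There, \citet{Meunier22} showed that calibration hinges on the case $\eta=\frac12$. \citet{FNW23} proved that a continuous nonincreasing loss vanishing at $+\infty$ is adversarially consistent exactly when $\inf S<S(0)$. Our criterion is an analogue of theirs for margin-based surrogates on $\Flin$. Pointwise inequalities between excess CCRs also underlie the $\mathcal{H}$-consistency bounds of \citet{AMMZ22}, which include linear bounds for specific losses.

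The ingredients of our proof have precedents. Identity~\eqref{eq:split} is the standard decomposition of a risk under symmetric label noise \citep{GMS15}. The necessity argument in Section~\ref{sec:convex} is that of \citet{BSS21}, applied directly to the definition. They also use the fact that the CCR is affine in $\eta$ when comparing the endpoints $\gamma$ and $\|x\|_2$. Our contribution is the sufficiency proof in Section~\ref{sec:nonconvex}. It applies \eqref{eq:split} to the surrogate and the target alike, and compares them term by term at a reference prediction that does not depend on $\eta$.

\section{Calibration Analysis}
\label{sec:calibration}

\begin{definition}[\citealp{Steinwart07,BSS21}]
\label{def:cal}
A loss $\phi$ is \emph{$(\psi,\Flin)$-calibrated} if, for every $\varepsilon>0$, $\eta\in[0,1]$, and input norm $r\in[0,1]$, there is $\delta>0$ such that
\[
  \DC_\phi(\alpha,\eta,r)<\delta\implies\DC_\psi(\alpha,\eta,r)<\varepsilon
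  \qquad\text{for all }\alpha\in[-r,r].
\]
\end{definition}

The excess CCR of a margin-based loss is unchanged by $(\alpha,\eta)\mapsto(-\alpha,1-\eta)$. For such losses it is thus enough to consider $\eta\ge\frac12$, where both coefficients in the identity
\begin{equation}
\label{eq:split}
  \calC_\phi(\alpha,\eta)=(1-\eta)\,S(\alpha)+(2\eta-1)\,\phi(\alpha)
\end{equation}
are nonnegative. Apply \eqref{eq:split} to the target loss, for which $\phi_\gamma(\alpha)+\phi_\gamma(-\alpha)=1+\ind{|\alpha|\le\gamma}$. If $r>\gamma$, both terms are smallest at $\alpha=r$, and so
\begin{equation}
\label{eq:target}
  \DC_{\phi_\gamma}(\alpha,\eta,r)=(1-\eta)\,\ind{|\alpha|\le\gamma}+(2\eta-1)\,\ind{\alpha\le\gamma}
  \qquad(r>\gamma,\ \eta\ge\tfrac12).
\end{equation}
If $r\le\gamma$, every prediction has target CCR equal to $1$. The target excess is then zero, and Definition~\ref{def:cal} imposes no condition.

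Our results are stated in terms of
\[
  m(r)=\inf_{|t|\le r}S(t)
  \qquad\text{and}\qquad
  \kappa(r)=m(\gamma)-m(r).
\]
Note that $\kappa(r)\ge0$ for $r>\gamma$.

\section{A Necessary Condition and the Failure of Convex Surrogates}
\label{sec:convex}

\begin{theorem}
\label{thm:nec}
If a margin-based loss $\phi$ is $(\phi_\gamma,\Flin)$-calibrated, then $\kappa(r)>0$ for all $r\in(\gamma,1]$. In particular, no convex loss is $(\phi_\gamma,\Flin)$-calibrated.
\end{theorem}

\begin{proof}
Take $\eta=\frac12$ and $r\in(\gamma,1]$. Every $\alpha\in[-\gamma,\gamma]$ has target excess $\frac12$ by \eqref{eq:target}, while \eqref{eq:split} gives
\begin{equation}
\label{eq:half}
  \inf_{|\alpha|\le\gamma}\DC_\phi(\alpha,\tfrac12,r)=\tfrac12\kappa(r).
\end{equation}
Any $\delta$ that works for $\varepsilon=\frac12$ therefore satisfies $0<\delta\le\frac12\kappa(r)$. If $\phi$ is convex, then $S(t)\ge2\phi(0)=S(0)$ for all $t$, so $\kappa\equiv0$.
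\end{proof}

\section{Calibration Conditions for Monotone Surrogates}
\label{sec:nonconvex}

For nonincreasing losses, the necessary condition is also sufficient.

\begin{theorem}
\label{thm:main}
Let $\phi:\R\to\R_{\ge0}$ be nonincreasing. For all $r\in(\gamma,1]$, $\eta\in[0,1]$, and $\alpha\in[-r,r]$,
\begin{equation}
\label{eq:main}
  \DC_\phi(\alpha,\eta,r)\ \ge\ \kappa(r)\,\DC_{\phi_\gamma}(\alpha,\eta,r).
\end{equation}
Moreover, $\phi$ is $(\phi_\gamma,\Flin)$-calibrated if and only if $\kappa(r)>0$ for all $r\in(\gamma,1]$.
\end{theorem}

\begin{proof}
By symmetry, let $\eta\ge\frac12$. We may assume $\alpha\le\gamma$ and $\kappa(r)>0$, since otherwise the right side of \eqref{eq:main} is zero. For $t\in(\gamma,r]$, monotonicity gives $\phi(\alpha)+\phi(-t)\ge\phi(\gamma)+\phi(-\gamma)$, that is, $\phi(\alpha)-\phi(t)\ge S(\gamma)-S(t)$. Hence, by \eqref{eq:split},
\[
  \DC_\phi(\alpha,\eta,r)\ \ge\ \calC_\phi(\alpha,\eta)-\calC_\phi(t,\eta)
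  \ \ge\ (1-\eta)\bigl(S(\alpha)-S(t)\bigr)+(2\eta-1)\bigl(S(\gamma)-S(t)\bigr).
\]
Since $S$ is even and $m(r)<m(\gamma)$, we can let $S(t)\to m(r)$ with $t\in(\gamma,r]$. In the limit, the two differences are
\[
  S(\alpha)-m(r)\ge\kappa(r)\,\ind{|\alpha|\le\gamma}
  \qquad\text{and}\qquad
  S(\gamma)-m(r)\ge\kappa(r).
\]
Comparing with \eqref{eq:target} proves \eqref{eq:main}. If $\kappa>0$ on $(\gamma,1]$, then $\delta=\kappa(r)\varepsilon$ satisfies Definition~\ref{def:cal}. The converse is Theorem~\ref{thm:nec}.
\end{proof}

By \eqref{eq:half}, the constant $\kappa(r)$ in \eqref{eq:main} is the best possible for every $\phi$ and every $r$.

We now specialize to the hypotheses of \citet{BSS21}.

\begin{assumption}
\label{ass:bss}
The loss $\phi$ is bounded, continuous, and nonincreasing; $\phi(-r)>\phi(r)$ for $r\in(\gamma,1]$; and $\calC_\phi(\cdot,\eta)$ is quasiconcave for every $\eta\in[0,1]$.
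\end{assumption}

Here $h$ is \emph{quasiconcave} if $h(s)\ge\min\{h(a),h(b)\}$ whenever $a\le s\le b$. Of Assumption~\ref{ass:bss}, we need only monotonicity and the quasiconcavity of $S=2\,\calC_\phi(\cdot,\frac12)$.

\begin{corollary}
\label{cor:bss}
Let $\phi$ be nonincreasing with $S$ quasiconcave, as is the case under Assumption~\ref{ass:bss}.
\begin{enumerate}
\item $\phi$ is $(\ell_{01},\Flin)$-calibrated if and only if $\phi(-r)>\phi(r)$ for all $r\in(0,1]$, that is, if and only if $\phi$ is not constant on any neighborhood of $0$.
\item $\phi$ is $(\phi_\gamma,\Flin)$-calibrated if and only if $\phi(\gamma)+\phi(-\gamma)>\phi(r)+\phi(-r)$ for all $r\in(\gamma,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $|t|\le r$, we have $S(t)\ge\min\{S(-r),S(r)\}=S(r)$. Thus $m(r)=S(r)$ and $\kappa(r)=S(\gamma)-S(r)$, and part~2 follows from Theorem~\ref{thm:main}.

For part~1, the case $r=0$ imposes no condition, so fix $r\in(0,1]$ and put $c=\frac12(\phi(-r)-\phi(r))\ge0$. If $c=0$, then $\phi$ is constant on $[-r,r]$. At $\eta=1$, the prediction $-r$ then has surrogate excess $0$ and 0-1 excess $1$, so calibration fails. Suppose $c>0$. The inequality $S(0)\ge S(r)$ says that $\phi(0)-\phi(r)\ge c$. For $\eta\ge\frac12$ and $\alpha\in[-r,0]$, comparing with $t=r$ in \eqref{eq:split} gives
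\[
  \DC_\phi(\alpha,\eta,r)\ \ge\ (1-\eta)\bigl(S(\alpha)-S(r)\bigr)+(2\eta-1)\bigl(\phi(0)-\phi(r)\bigr)\ \ge\ c\,(2\eta-1).
\]
By symmetry, $\DC_\phi\ge c\,|2\eta-1|$ whenever $(2\eta-1)\alpha\le0$. The 0-1 excess is at most $|2\eta-1|$ for these $\alpha$ and is zero for all others. Hence $\DC_\phi\ge c\,\DC_{\ell_{01}}$, and $\delta=c\varepsilon$ works.
\end{proof}

\begin{remark}
\label{rem:counter}
Part~2 is the characterization of \citet{BSS21}. In place of part~1, they assert that Assumption~\ref{ass:bss} alone implies $(\ell_{01},\Flin)$-calibration. Their proof uses $\phi(-r)>\phi(r)$ for all $r\in(0,1]$, although this is assumed only for $r>\gamma$. The loss
\[
  \phi(\alpha)=\min\{1,[1+\gamma-\alpha]_+\}
\]
shows that the assertion itself fails. It is bounded, continuous, and nonincreasing, and $\phi(-r)=1>\phi(r)$ for $r>\gamma$. Each CCR is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, hence quasiconcave. So Assumption~\ref{ass:bss} holds, yet $\phi$ is constant on $[-\gamma,\gamma]$. The proof above does establish their assertion, under Assumption~\ref{ass:bss} alone, at every input with $\|x\|_2>\gamma$.
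\end{remark}

\begin{remark}
\label{rem:dim}
The original proofs also use that $f(x)$ fills $[-r,r]$, which requires $d\ge2$. If $d=1$, the only predictions are $\pm r$. When $r>\gamma$ and $\phi(-r)>\phi(r)$, the surrogate excess is then $\phi(-r)-\phi(r)$ times the target excess. Every loss satisfying Assumption~\ref{ass:bss} is therefore $(\phi_\gamma,\Flin)$-calibrated, and so is the hinge loss. Thus the ``if'' direction of part~2 remains true for $d=1$ under Assumption~\ref{ass:bss}, while the necessity statements do not.
\end{remark}

\section{Examples}
\label{sec:examples}

To apply Theorem~\ref{thm:main}, one only has to inspect $S$ on $[0,1]$. We illustrate this with the three nonconvex families of \citet{BSS21}, each with a shift parameter $\beta$.

\subsection{Ramp Loss}

Let $\phi(\alpha)=\min\{1,\frac12[1+\beta-\alpha]_+\}$ with $\beta\ge0$. On $[0,1]$, we have $S(t)=S(0)-\frac12[t-|1-\beta|]_+$. Hence
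\[
  \kappa(r)=\tfrac12\bigl[r-\max\{\gamma,|1-\beta|\}\bigr]_+,
\]
and the loss is $(\phi_\gamma,\Flin)$-calibrated exactly when $1-\gamma\le\beta\le1+\gamma$, with both endpoints included.

\subsection{Sigmoid Loss}

Let $\phi(\alpha)=1/(1+e^{\alpha-\beta})$. Then $S(t)=1+\sinh\beta/(\cosh\beta+\cosh t)$. This is strictly decreasing in $t\ge0$ if $\beta>0$, and is smallest at $0$ otherwise. The loss is $(\phi_\gamma,\Flin)$-calibrated exactly when $\beta>0$.

\subsection{Modified Squared Loss}

Let $\phi(\alpha)=\min\{1,[1+\beta-\alpha]_+^2\}$. For small negative $\beta$, the function $S$ is not quasiconcave, so the earlier characterizations do not apply. \citet{BSS21} treat a range of such shifts, with $\gamma\le\frac25$, by a separate computation. Theorem~\ref{thm:main} applies to all $\beta$ and $\gamma$. As derived in Appendix~\ref{app:squared}, the loss is $(\phi_\gamma,\Flin)$-calibrated exactly when
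\begin{equation}
\label{eq:squared}
  \beta>\gamma-1\qquad\text{and}\qquad\sqrt{1+2\gamma^2}-1-\gamma\le\beta\le\gamma.
\end{equation}

\section{Conclusion}
\label{sec:conclusion}

For nonincreasing surrogates and linear models, calibration wrt the robust 0-1 loss is decided at $\eta=\frac12$, and one termwise comparison extends the gap found there to every $\eta$. This proves the characterization of Bao, Scott, and Sugiyama without boundedness or continuity. Quasiconcavity is used only to rewrite $m(r)$ as $S(r)$. Like the original theorem, these results are pointwise; consistency over $\Flin$ requires further assumptions on the distribution \citep{AFMMZ21}.

\appendix

\section{Deferred Proofs}

Neither argument below is used in the proofs of Sections~\ref{sec:convex} and~\ref{sec:nonconvex}.

\subsection{Proof of Proposition~\ref{prop:margin}}
\label{app:margin}

Let $f(x)=\theta^\top x$. If $yf(x)>\gamma$, the Cauchy--Schwarz inequality gives $yf(x')>0$ whenever $\|x'-x\|_2\le\gamma$, so the loss is $0$. If $yf(x)\le0$, the choice $x'=x$ shows that the loss is $1$. If $0<yf(x)\le\gamma$, the orthogonal projection $x'=x-f(x)\theta$ lies in $\calX$, is within distance $\gamma$ of $x$, and has $f(x')=0$. The loss is again $1$. \qed

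\subsection{Derivation of Condition~\eqref{eq:squared}}
\label{app:squared}

If $\beta\ge0$, then $S(t)=1+\phi(t)$ for $t\ge0$. This is constant on $[0,\beta]$ and strictly decreasing on $[\beta,1+\beta]$. Calibration thus holds exactly when $\beta\le\gamma$, and the lower bounds in \eqref{eq:squared} are automatic.

Let $\beta<0$. On $[0,-\beta]$, $S$ agrees with the even convex function $[1+\beta-t]_+^2+[1+\beta+t]_+^2$, so it is nondecreasing there. For $t\ge-\beta$, $S(t)=1+[1+\beta-t]_+^2$ is nonincreasing. Hence $m(r)=\min\{S(0),S(r)\}$, and calibration means that
\[
  S(r)<S(\gamma)\quad\text{and}\quad S(r)<S(0)\qquad\text{for all }r\in(\gamma,1].
\]
The first requirement holds exactly when $-\beta\le\gamma<1+\beta$. Given this, the second is equivalent by continuity to $S(\gamma)\le S(0)$, that is, to $1+(1+\beta-\gamma)^2\le2(1+\beta)^2$. This rearranges to $1+\beta+\gamma\ge\sqrt{1+2\gamma^2}$, which itself implies $-\beta\le\gamma$. The remaining conditions are those in \eqref{eq:squared}. \qed

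\end{document}
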